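# Exact limit and fluctuations for kernel estimation of regression level sets with unbounded responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume of the symmetric difference between a regression level set and its plug-in kernel estimator is studied for responses with finite variance or with tail index in $(1,2)$. Its exact limit is obtained whenever $h\to0$ and $nh^d\to\infty$, for a known or an estimated level. For a known level, its limit law is found for all bandwidths up to the optimal order. This law is Gaussian if the variance is finite. Otherwise it is Gaussian, stable or of an intermediate type; at the optimal bandwidth it is stable for $d=2$ and Gaussian for $d\ge3$.

## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$ and let $r(x)=\mathbb E[Y\mid X=x]$. The level set $\mathcal L(t)=\{r\ge t\}$ collects the covariate values at which the mean response reaches $t$. When $Y$ is an income or an insurance cost, it is unbounded and its variance may be infinite. This paper describes the error of the kernel estimator of $\mathcal L(t)$ for such responses.

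Regression level sets have been estimated by excess mass (Cavalier, 1997; Polonik and Wang, 2005), dyadic partitions (Willett and Nowak, 2007) and cost-sensitive classification (Scott and Davenport, 2007). Laloë and Servien (2013) studied the plug-in kernel estimator $\mathcal L_n(t)$ through the volume

$$D_n=\lambda(\mathcal L_n(t)\,\Delta\,\mathcal L(t)).$$

The closest work to ours is Dau, Laloë and Servien (2020). Extending a theorem of Cadre (2006) on densities, they found the limit of $\sqrt{nh^d}D_n$ for bounded $Y$, when $nh^d/\log^8n\to\infty$ and $nh^{\min(d+4,2d)}\log^8n\to0$. They treated an unknown level when $d\ge3$ and $nh^{d+2}/\log n\to\infty$, and left asymptotic normality open.

For densities, Mason and Polonik (2009) proved asymptotic normality when $nh^{d+2}$ has a finite limit and $nh^d/\log n\to\infty$, and Doss and Weng (2018) and Qiao (2020) gave risk expansions that include the bias. Pointwise limit theory for regression with infinite variance can be found in Mukerjee (1993) and Peng and Yao (2004). We know of no corresponding result for $D_n$.

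We obtain the exact limit of $D_n$ for unbounded responses, assuming of the bandwidth only that $h\to0$ and $nh^d\to\infty$. Under a second moment condition we prove asymptotic normality, including at the optimal bandwidth. With infinite variance the rate changes, and the limit law undergoes a phase transition which we locate exactly.

Section 2 sets up the framework. The results are stated and discussed in Section 3 and proved in Section 4.

## 2 Definitions, notations and assumptions

Let $d\ge2$, let $X$ have density $f$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Put

$$f_n(x)=\frac1{nh^d}\sum_iK\Big(\frac{x-X_i}h\Big),\qquad r_n(x)=\frac{1}{nh^df_n(x)}\sum_iY_iK\Big(\frac{x-X_i}h\Big),$$

with $r_n=0$ where $f_n=0$. For a fixed compact set $\Lambda$, let $\mathcal L_n(y)=\{x\in\Lambda:r_n(x)\ge y\}$. Some such window is needed, since $\{r_n\ge t\}$ has infinite volume when $t\le0$. The proofs of Dau, Laloë and Servien (2020) use the window $\mathcal L(t^-)$ for a lower level $t^-$.

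Write $\lambda$ for Lebesgue measure and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. On $M=r^{-1}\{t\}$, let $d\mu=d\mathcal H/\|\nabla r\|$. For $z\in M$, let $\mathbf n_z=\nabla r(z)/\|\nabla r(z)\|$ and $T_z=\mathbf n_z^\perp$.

- Assumptions on $(X,Y)$:

  **A0** $M$ is nonempty and $\mathcal L(t)$ lies in the interior of $\Lambda$.

  **A1** On an open set $U\supset\Lambda$, $r$ is $C^2$, and $f$ is $C^1$ and positive.

  **A2** $\nabla r$ does not vanish on $M$.

- Assumptions on the tails. There is a positive non-increasing function $G$ on $[0,\infty)$ with $\mathbb P(|Y|>y\mid X=x)\le G(y)$ for all $x\in U$ and $y\ge0$, and one of the following holds.

  **A3** $\int_0^\infty yG(y)\,dy<\infty$, and $q(x)=\operatorname{Var}(Y\mid X=x)$ is positive and continuous at each point of $M$. We then set $\alpha=2$ and $a(y)=\sqrt y$.

  **A3′** $G$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. For each $z\in M$ the limits
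  $$p_\pm(z)=\lim_{x\to z,\ y\to\infty}\mathbb P(\pm Y>y\mid X=x)/G(y)$$
  exist, and $p_+(z)+p_-(z)>0$. We then choose $a(\cdot)$ with $yG(a(y))\to1$ as $y\to\infty$.

- Assumptions on the kernel and bandwidth:

  **B1** $K$ is a bounded, even, almost everywhere continuous probability density vanishing outside the unit ball.

  **B2** $h\to0$ and $nh^d\to\infty$.

These assumptions are in force unless stated otherwise. They cover the setting of Dau, Laloë and Servien (2020). They also cover $Y=r(X)+s(X)\varepsilon$, where $s>0$ is continuous and $\varepsilon$ is centred, non-degenerate and independent of $X$, provided $\varepsilon$ has finite variance or is attracted to a stable law of index in $(1,2)$.

We use the notations

$$m=nh^d,\qquad a_n=a(m),\qquad\delta=a_n/m,\qquad\rho=\delta+h^2,$$

$$\Sigma=\int vv^\top K(v)\,dv,\qquad\beta=\tfrac12\operatorname{tr}(\Sigma\nabla^2r)+\nabla r^\top\Sigma\nabla f/f,$$

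$$\mathcal E(x)=\exp(ix)-1-ix,\qquad\chi(s,w)=|\mathbb 1_{s+w\ge0}-\mathbb 1_{s\ge0}|.$$

Thus $\delta\to0$ is the order of the stochastic error of $r_n$. It equals $(nh^d)^{-1/2}$ under A3.

Under A3′, let $\nu_z$ be the measure on $\mathbb R\setminus\{0\}$ that gives $\pm(w,\infty)$ the mass $f(z)^{1-\alpha}p_\pm(z)w^{-\alpha}$. Set

$$\Psi_z(\theta)=-\frac{q(z)\theta^2}{2f(z)}\ \text{ under A3},\qquad\Psi_z(\theta)=\int\mathcal E(\theta w)\,\nu_z(dw)\ \text{ under A3′}.$$

Finally, $W_z$ denotes the centred stationary Gaussian or $\alpha$-stable moving average on $\mathbb R^d$ given by

$$\log\mathbb E\exp\Big(i\sum_j\theta_jW_z(u_j)\Big)=\int\Psi_z\Big(\sum_j\theta_jK(u_j-v)\Big)dv .$$

## 3 Theoretical results

### 3.1 Known $t$

For $\tau\in\mathbb R$, define

$$R_n(\tau)=\int_M\mathbb E\big|\delta W_z(0)+h^2(\beta(z)-\tau)\big|\,\mu(dz).$$

**Theorem 1.** *We have $\mathbb E|D_n-R_n(0)|=o(\delta+h^2)$. In particular, if $h^2=o(\delta)$, then*

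$$\frac{D_n}{\delta}\xrightarrow{L^1}\frac2\pi\,\Gamma\Big(1-\frac1\alpha\Big)\|K\|_\alpha\int_M\operatorname{Re}\big[(-\Psi_z(1))^{1/\alpha}\big]\,\mu(dz).\tag{1}$$

Under A3, the limit in (1) is $\sqrt{2/\pi}\,\|K\|_2\int_M\sqrt{q/f}\,d\mu$. Both statements of Theorem 1 of Dau, Laloë and Servien (2020) are therefore special cases.

The next two theorems give the limit law. Every bandwidth sequence with $h^2=O(\delta)$ has a subsequence to which one of them applies.

**Theorem 2.** *Suppose that $h^2/\delta\to b\in[0,\infty)$ and $h/\delta\to\kappa\in[0,\infty]$.*

1. *If $\kappa<\infty$, then under A3 or A3′ we have $(D_n-\mathbb ED_n)/\sqrt{\delta h^d}\Rightarrow\mathcal N(0,V_1)$, where*
$$V_1=\int_M\int_{\mathbb R}\int_{\mathbb R^d}\operatorname{Cov}\big(\chi(s,W_z(0)),\ \chi(s+\kappa\nabla r(z)\cdot u,W_z(u))\big)\,du\,ds\,\mu(dz).$$

2. *If $\kappa=\infty$, then under A3 we have $\sqrt{nh}\,(D_n-\mathbb ED_n)\Rightarrow\mathcal N(0,V_2)$, where*
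$$V_2=\int_M\int_{T_z}\operatorname{Cov}\big(|b\beta(z)+W_z(0)|,\ |b\beta(z)+W_z(v)|\big)\,dv\,\frac{\mu(dz)}{\|\nabla r(z)\|}.$$

*Both variances are finite and strictly positive.*

The remaining case is governed by the largest responses. Under A3′, put $\Pi(dz,ds,dw)=\mu(dz)\,ds\,\nu_z(dw)$ and

$$g(z,s,w)=\int_{\mathbb R^d}\chi\big(s+\nabla r(z)\cdot u,\ wK(u)\big)\,du,\qquad K_z(s)=\int_{T_z}K(v+s\mathbf n_z)\,dv .$$

**Theorem 3.** *Suppose that A3′ holds, that $h^2=O(\delta)$ and $h/\delta\to\infty$, and that*

$$\gamma_n:=nh\,G(nh^{d+1})\to\gamma\in[0,\infty].$$

*Then $0<\int g^2d\Pi<\infty$, and the following hold.*

1. *If $\gamma=\infty$, then $(D_n-\mathbb ED_n)/(h^d\sqrt{\gamma_n})\Rightarrow\mathcal N(0,\int g^2d\Pi)$.*

2. *If $0<\gamma<\infty$, then $(D_n-\mathbb ED_n)/h^d$ converges to the infinitely divisible law with characteristic function $\exp\big(\gamma\int\mathcal E(\theta g)\,d\Pi\big)$.*

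3. *If $\gamma=0$, then $\frac{nh}{a(nh)}(D_n-\mathbb ED_n)$ converges to the totally skewed $\alpha$-stable law with characteristic function $\exp\big(c_*\int_0^\infty\mathcal E(\theta x)\,\alpha x^{-\alpha-1}dx\big)$, where*
$$c_*=\int_M\frac{f^{1-\alpha}(p_++p_-)}{\|\nabla r\|^\alpha}\Big(\int_{\mathbb R}K_z^\alpha\Big)\,d\mathcal H(z).$$

In the additive model, finite variance is necessary as well as sufficient for the rate $\sqrt{nh^d}$.

**Proposition 4.** *Replace the tail assumptions by the following: $Y=r(X)+\varepsilon$, with $\varepsilon$ centred and independent of $X$, and $\mathbb E\varepsilon^2=\infty$. If $nh^{d+4}=O(1)$, then $\sqrt{nh^d}\,D_n\to\infty$ in probability.*

### 3.2 Unknown $t$

Suppose now that only $p=\mathbb P(r(X)\ge t)$ is given. Let

$$P_n(y)=\int_{\mathcal L_n(y)}f_n,\qquad t_n=\sup\{y:P_n(y)\ge p\}.$$

This is the estimator of Dau, Laloë and Servien (2020) whenever $P_n(y)=p$ has a unique solution.

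**Theorem 5.** *Let $\tau_0=\int_M\operatorname{div}(f\Sigma\nabla r)\,d\mu\big/\big(2\int_Mf\,d\mu\big)$. Then*

$$t_n=t+h^2\tau_0+o_{\mathbb P}(\rho),\qquad\lambda(\mathcal L_n(t_n)\Delta\mathcal L(t))=R_n(\tau_0)+o_{\mathbb P}(\rho).$$

No further bandwidth condition is needed, and $d=2$ is allowed.

### 3.3 Discussion of the results

If $\beta$ is not identically zero on $M$, then $R_n(0)\asymp\delta+h^2$, so the optimal bandwidths satisfy $h^2\asymp\delta$.

- Under A3, the best rate $n^{2/(d+4)}$ is reached without logarithmic loss. For $d=2,3$ the gain is polynomial, because the earlier condition $nh^{2d}\to0$ forces $\sqrt{nh^d}=o(n^{1/4})$.

- Under A3′ with $G(y)\asymp y^{-\alpha}$, the best rate is $n^{2(\alpha-1)/(\alpha(d+2)-d)}$. The transition in Theorem 3 occurs at $h\asymp n^{-(\alpha-1)/(\alpha(d+1)-1)}$.

- Under A3′ with $h^2\asymp\delta$, Potter's bounds give $\gamma_n=h^{1-d}mG(a_nh/\delta)=h^{1-d+\alpha+o(1)}$. Hence *at the optimal bandwidth, the limit law is stable if $d=2$ and Gaussian if $d\ge3$.*

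The transition has a simple explanation. A response of size $y$ near $M$ moves the estimated boundary by about $y/m$, but it cannot affect more than a ball of radius $h$. The loss therefore truncates the responses at the level $mh$, and $\gamma_n$ is the order of the number of responses near $M$ above that level. The three regimes correspond to the hard, intermediate and soft truncation of independent sums in Chakrabarty and Samorodnitsky (2012).

As in Mason and Polonik (2009), the limit laws are centred at $\mathbb ED_n$. We do not claim that $R_n(0)$ can replace it. Limit laws for $h^2/\delta\to\infty$ or for an estimated level are not treated here.

## 4 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may vary. We write $\tilde{\mathbb P}$, $\tilde{\mathbb E}$, $\widetilde{\operatorname{Var}}$ for the model in which the sample is replaced by a Poisson process with intensity $n$ times the law of $(X,Y)$. For fixed $\tau\in\mathbb R$ and $x\in\Lambda$, let

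$$\zeta_i^\tau(x)=(Y_i-t-\rho\tau)K\Big(\frac{x-X_i}h\Big),\qquad S^\tau(x)=\sum_i\zeta_i^\tau(x),\qquad\bar S^\tau(x)=\tilde{\mathbb E}S^\tau(x),$$

$$I_x^\tau=|\mathbb 1_{r_n(x)\ge t+\rho\tau}-\mathbb 1_{r(x)\ge t}|,\qquad\omega(x)=|r(x)-t|.$$

We omit $\tau$ when it is $0$, and set $D(B)=\int_BI_x\,dx$. Sets such as $\{\omega\le e\}$ are subsets of $\Lambda$.

If $S^\tau(x)\ne0$, it has the sign of $r_n(x)-t-\rho\tau$. Under $\tilde{\mathbb P}$, the families $(I^\tau_x)$ indexed by two sets more than $2h$ apart are independent. The tail assumption gives

$$n\,\mathbb P(|\zeta_1^\tau(x)|>y)\le CmG(cy),\qquad y>0.\tag{2}$$

Under A3′, Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987, Section 1.5) give

$$\int_0^yvG(v)\,dv\sim\frac{y^2G(y)}{2-\alpha},\qquad\int_y^\infty G\sim\frac{yG(y)}{\alpha-1}\qquad(y\to\infty),\tag{3}$$

$$mG(a_nw)\le C\max(w^{-\alpha_1},w^{-\alpha_2}),\qquad w>0,\tag{4}$$

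for fixed $1<\alpha_1<\alpha<\alpha_2<2$. Under A3 we have $G(y)\le Cy^{-2}$, so (4) holds with $\alpha_1=\alpha_2=2$. In both cases $\delta\ge cm^{-1/2}$.

### 4.1 Proof of Theorem 1

*Sketch of the proof.* As in Cadre (2006) and Mason and Polonik (2009), we reduce to a band around $M$, and like the latter we Poissonize. Heavy tails rule out the uniform bounds on $r_n-r$ that would normally justify the reduction. We use instead a pointwise tail bound (Lemma 9), which Lemma 8 turns into bounds on means and variances. Inside the band, Lemma 10 identifies the local limit.

*Proof of Theorem 1.* It suffices to consider subsequences along which $\delta/\rho\to b_1$ and $h^2/\rho\to b_2$. Proposition 11 with $F=1$ and $\tau=0$ gives

$$D_n/\rho\xrightarrow{L^1}\int_M\mathbb E|b_1W_z(0)+b_2\beta(z)|\,\mu(dz),$$

and $R_n(0)/\rho$ has the same limit.

For (1), note that $\mathbb E\exp(i\theta W_z(0))=\exp(-A\theta^\alpha)$ for $\theta>0$, with $A=-\Psi_z(1)\int K^\alpha$ and $\operatorname{Re}A>0$. Hence

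$$\mathbb E|W_z(0)|=\frac2\pi\operatorname{Re}\int_0^\infty\frac{1-\exp(-A\theta^\alpha)}{\theta^2}\,d\theta=\frac2\pi\Gamma\Big(1-\frac1\alpha\Big)\operatorname{Re}A^{1/\alpha}.\qquad\square$$

**Lemma 6.** *(i) For some $e_0>0$ there is a $C^1$ diffeomorphism $\psi:M\times(-e_0,e_0)\to\{\omega<e_0\}$ with $\psi(z,0)=z$ and $r(\psi(z,e))=t+e$. In these coordinates $dx=j(z,e)\,\mu(dz)\,de$, where $j$ is bounded and continuous and $j(z,0)=1$.*

*(ii) For $x\in\Lambda$ and $e>0$, we have $\lambda(\{\omega\le e\}\cap B(x,2h))\le Ch^{d-1}\min(e,h)$.*

*(iii) Let $x_n\to z\in M$, $(r(x_n)-t)/h\to s$, $0<e_n=o(h)$ and $A>0$. There is a change of variables $u=u_n(v,s')$, defined for $v\in T_z$ with $\|v\|\le2$ and $|s'|\le A$, such that $r(x_n+hu_n)=t+e_ns'$. Its range contains $\{u:\|u\|\le2,\ \omega(x_n+hu)\le Ae_n\}$. Uniformly in $(v,s')$,*

$$u_n\to v-\frac{s\,\mathbf n_z}{\|\nabla r(z)\|},\qquad du=(1+o(1))\frac{e_n}{h\|\nabla r(z)\|}\,dv\,ds'.$$

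*Proof.* For small $e_0$, the compact set $\{\omega\le2e_0\}$ is interior to $\Lambda$ and contains no critical point of $r$. Taking for $\psi$ the flow of $\nabla r/\|\nabla r\|^2$ gives (i).

Part (ii) is trivial if $e\ge h$ or if the set is empty. Otherwise the ball is close to $M$, so some directional derivative of $r$ exceeds $c$ on all of it. Fubini's theorem gives the bound.

For (iii), the function $u\mapsto(r(x_n+hu)-t)/h$ converges to $s+\nabla r(z)\cdot u$ in $C^1$ on compact sets. On each segment $\{v+y\mathbf n_z:|y|\le2+|s|/\|\nabla r(z)\|\}$ it therefore takes the value $e_ns'/h$ exactly once. This defines $u_n$, and the inverse function theorem gives the Jacobian. $\square$

Part (i) of the next lemma is a classical type of inequality; see Giné, Mason and Zaitsev (2003).

**Lemma 7.** *Let $Z_n$ be a function of the configuration of observations with $X_i\in E_n$, and let $p_n=\mathbb P(X\in E_n)$.*

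*(i) If $p_n\le1/2$ and $Z_n\ge0$, then $\mathbb EZ_n\le C\,\tilde{\mathbb E}Z_n$.*

*(ii) The laws of $Z_n$ under $\mathbb P$ and $\tilde{\mathbb P}$ are within $p_n$ in total variation.*

*(iii) If $p_n\to0$, $\widetilde{\operatorname{Var}}\,Z_n=O(1)$ and $Z_n-\tilde{\mathbb E}Z_n\Rightarrow Z$ under $\tilde{\mathbb P}$, then $Z_n-\mathbb EZ_n\Rightarrow Z$ under $\mathbb P$.*

*Proof.* Given their number $k$, these observations have the same law in both models. The ratio of the binomial to the Poisson probability of $k$ is

$$\mathbb P\big(\mathrm{Poi}(n(1-p_n))=n-k\big)\big/\mathbb P\big(\mathrm{Poi}(n)=n\big).$$

It is bounded by Stirling's formula, which proves (i). Part (ii) follows from the bound $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ of Barbour and Hall (1984).

In (iii), parts (i) and (ii) show that $Z_n-\tilde{\mathbb E}Z_n$ is bounded in $L^2$ and converges to $Z$ in both models. Hence $\mathbb EZ=0$ and $\mathbb EZ_n-\tilde{\mathbb E}Z_n\to0$. $\square$

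**Lemma 8.** *Suppose that $\tilde{\mathbb P}(I^\tau_x=1)\le\varphi(\omega(x))$ on $\Lambda\setminus M$, with $\varphi$ non-increasing. Let $F$ be bounded and measurable, and let $B=\{e_1<\omega\le e_2\}$, where $0\le e_1\le e_0/2$ and $e_1<e_2\le\infty$. Then, in both models, $Z=\int_BF(x)I_x^\tau dx$ satisfies*

$$\mathbb E|Z|\le C\int_{e_1}^{e_2}\varphi(e)\,de,\qquad\operatorname{Var}Z\le Ch^{d-1}\int_{e_1}^{e_2}\min(e,h)\,\varphi(e)\,de,$$

*with $C$ independent of $\varphi$, $e_1$ and $e_2$.*

*Proof.* The covariance of two indicators is at most the smaller of their means in absolute value. By symmetry and the finite range of dependence,

$$\widetilde{\operatorname{Var}}\,Z\le C\int_B\varphi(\omega(x))\,\lambda\big(\{\omega\le\omega(x)\}\cap B(x,2h)\big)\,dx.$$

Now apply Lemma 6(ii), then Lemma 6(i). If $B$ meets $\{\omega\ge e_0\}$, that part contributes at most $Ch^d\varphi(e_0)$, which is absorbed by the integral over $[e_0/2,e_0]$. The mean is bounded in the same way. Both bounds also hold for every Borel subset of $B$.

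For a sample of size $n$, split $\Lambda$ into a fixed number of pieces whose $h$-neighbourhoods have probability at most $1/2$. Write $Z=\sum_jZ_j$ accordingly, and apply Lemma 7(i) to $|Z_j|$ and to $(Z_j-\tilde{\mathbb E}Z_j)^2$. $\square$

**Lemma 9.** *Uniformly on $\Lambda$,*

$$\bar S^\tau(x)=mf(x)\big[(r(x)-t-\rho\tau)(1+o(1))+h^2(\beta(x)+o(1))\big],\tag{5}$$

$$\tilde{\mathbb P}(I_x^\tau=1)\le C(1+\omega(x)/\rho)^{-\alpha_1}.\tag{6}$$

*If $h^2=O(\delta)$, then moreover*

$$\tilde{\mathbb P}(I_x=1)\le\begin{cases}C\big[mG(cm\omega(x))+(\delta/\omega(x))^4\big]&\text{under A3},\\ CmG(m\omega(x))&\text{under A3′}.\end{cases}\tag{7}$$

*Proof.* We have $\bar S^\tau(x)=m\int K(v)(r(x-hv)-t-\rho\tau)f(x-hv)\,dv$. Taylor's formula and the symmetry of $K$ give (5).

Let $S'$ be a Poisson sum with terms bounded by $y$ in absolute value, and with variance $V$. Then

$$\tilde{\mathbb P}(|S'-\tilde{\mathbb E}S'|\ge2y)\le6(V/y^2)^2.\tag{8}$$

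Indeed, $\log\tilde{\mathbb E}\exp(\pm\theta(S'-\tilde{\mathbb E}S'))\le Vy^{-2}\exp(\theta y)$ for $\theta>0$. If $0<V<y^2$, apply Markov's inequality with $\exp(\theta y)=y^2/V$. Otherwise (8) is trivial.

We now truncate as in Fuk and Nagaev (1971). Let $y\ge C_0a_n$. By (2), some $|\zeta_i^\tau(x)|$ exceeds $y/3$ with probability at most $CmG(cy)$. By (2) and (3), such terms have total absolute mean at most $Cm/y$ under A3, and at most $CmyG(y)$ under A3′. This is less than $y/3$ if $C_0$ is large. The sum of the other terms has variance at most $Cm$ under A3, and at most $Cmy^2G(y)$ under A3′. Thus (8) yields

$$\tilde{\mathbb P}(|S^\tau(x)-\bar S^\tau(x)|\ge y)\le\begin{cases}C[mG(cy)+(a_n/y)^4]&\text{under A3},\\ CmG(y)&\text{under A3′}.\end{cases}\tag{9}$$

Suppose that $\omega(x)\ge C_1\rho$ with $C_1$ large. By (5), $\bar S^\tau(x)$ has the sign of $r(x)-t$ and has modulus at least $cm\omega(x)\ge C_0a_n$. So $I_x^\tau=1$ implies $|S^\tau(x)-\bar S^\tau(x)|\ge cm\omega(x)$. Then (6) and (7) follow from (9) and (4). If $\omega(x)<C_1\rho$, their right-hand sides exceed $1$ for a suitable $C$. $\square$

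**Lemma 10.** *If $x_n\to z\in M$ and $u_{n,j}\to u_j$ for $j\le k$, then under $\tilde{\mathbb P}$*

$$\Big(\frac{(S^\tau-\bar S^\tau)(x_n+hu_{n,j})}{a_nf(z)}\Big)_{j\le k}\Rightarrow(W_z(u_j))_{j\le k}.$$

*Proof.* Let $\xi=(Y-t-\rho\tau)/(a_nf(z))$ and $\Psi_n(x,\theta)=mf(x)\,\mathbb E[\mathcal E(\theta\xi)\mid X=x]$. The log-characteristic function of the vector is

$$\int\Psi_n\Big(x_n+hv,\ \sum_j\theta_jK(u_{n,j}-v)\Big)dv.\tag{10}$$

For bounded $\theta$, we have $|\partial_\theta\Psi_n|\le Cm\,\mathbb E[\min(\xi^2,|\xi|)\mid X=x]\le C$.

Moreover, $\Psi_n(x_n+hv,\theta)\to\Psi_z(\theta)$. Under A3, this follows from Taylor's formula, since $G$ makes the conditional laws of $Y^2$ uniformly integrable. Under A3′, write

$$\Psi_n(x,\theta)=\sum_\pm\int_0^\infty\partial_w\big[\mathcal E(\pm\theta w)\big]\;mf(x)\,\mathbb P(\pm\xi>w\mid X=x)\,dw.$$

The derivative is $O(\min(w,1))$. The remaining factor tends to $f(z)^{1-\alpha}p_\pm(z)w^{-\alpha}$ and is dominated by means of (4).

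By B1, the second argument in (10) is bounded, has bounded support in $v$, and converges almost everywhere. Dominated convergence concludes the proof. $\square$

**Proposition 11.** *Suppose that $\delta/\rho\to b_1$ and $h^2/\rho\to b_2$. Let $F$ be continuous on $\Lambda$, and put $Z_z=b_1W_z(0)+b_2\beta(z)-\tau$. Then, in $L^1(\mathbb P)$,*

$$\frac1\rho\int_{\{r<t\}}FI_x^\tau\,dx\to\int_MF\,\mathbb E(Z_z)_+\,d\mu,\qquad\frac1\rho\int_{\{r\ge t\}}FI^\tau_x\,dx\to\int_MF\,\mathbb E(Z_z)_-\,d\mu .$$

*Proof.* We prove the first statement; the second is symmetric. Let $x=\psi(z,-\rho s)$ with $s>0$. By (5) and Lemmas 10 and 7(ii), $S^\tau(x)/(m\rho f(z))\Rightarrow Z_z-s$ under $\mathbb P$. Hence $\mathbb P(I_x^\tau=1)\to\mathbb P(Z_z>s)$, except for at most one value of $s$.

By Lemma 6(i), the mean of the normalized integral over $\{r<t,\ \omega\le A\rho\}$ tends to $\int_MF\int_0^A\mathbb P(Z_z>s)\,ds\,d\mu$. By Lemma 8 with $\varphi=1$, its variance is $O(A^2h^{d-1})$, which tends to $0$ because $d\ge2$. By Lemma 8 and (6), the rest of the normalized integral has $L^1$ norm at most $CA^{1-\alpha_1}$. Let $A\to\infty$. $\square$

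### 4.2 Proof of Theorem 2

Let $\sigma^2=\delta h^d$ in part 1, and $\sigma^2=\delta^2h^{d-1}=1/(nh)$ in part 2. Let $B_A=\{\omega\le A\delta\}$. Note that $\rho\asymp\delta$, and that $b=0$ in part 1.

*Proof of Theorem 2.* Apply Lemma 8 with (6) in part 1 and with (7) in part 2. In both models,

$$\frac{\operatorname{Var}D(\Lambda\setminus B_A)}{\sigma^2}\le\begin{cases}CA^{1-\alpha_1}&\text{in part 1},\\ C\int_{cAa_n}^\infty yG(y)\,dy+CA^{-2}&\text{in part 2}.\end{cases}\tag{11}$$

The variable $D(B_A)$ depends only on the observations in a set of probability $O(\delta+h)$. Lemma 7(iii) therefore transfers the limit in Proposition 12 to $\mathbb P$. By (11), we may let $A\to\infty$ (Billingsley, 1999, Theorem 3.2). Positivity of the variances is Lemma 13. $\square$

**Proposition 12.** *The ratio $\widetilde{\operatorname{Var}}\,D(B_A)/\sigma^2$ has a limit $V^A$, and $(D(B_A)-\tilde{\mathbb E}D(B_A))/\sigma\Rightarrow\mathcal N(0,V^A)$ under $\tilde{\mathbb P}$. As $A\to\infty$, $V^A$ tends to $V_1<\infty$ in part 1 and to $V_2<\infty$ in part 2.*

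*Proof.* With $x=\psi(z,\delta s)$,

$$\widetilde{\operatorname{Var}}\,D(B_A)=\delta h^d\int_M\int_{-A}^Aj(z,\delta s)\int_{\|u\|\le2}\mathbb 1_{B_A}(x+hu)\,\widetilde{\operatorname{Cov}}(I_x,I_{x+hu})\,du\,ds\,\mu(dz).$$

Suppose that $u_n\to u$ and $(r(x+hu_n)-t)/\delta\to s'$, with $ss'\ne0$. The marginals of $W_z$ have no atoms, so (5) and Lemma 10 give

$$\widetilde{\operatorname{Cov}}(I_x,I_{x+hu_n})\to\operatorname{Cov}\big(\chi(s,b\beta(z)+W_z(0)),\ \chi(s',b\beta(z)+W_z(u))\big).\tag{12}$$

In part 1, take $u_n=u$, so that $s'=s+\kappa\nabla r(z)\cdot u$. By bounded convergence, $V^A$ is the integral defining $V_1$, restricted to $|s|,|s'|\le A$. Its integrand is dominated by the integrable function $\mathbb 1_{\|u\|\le2}\,\mathbb P(|W_z(0)|\ge|s|)$. Hence $V^A\to V_1<\infty$.

In part 2, we have $(r(x)-t)/h\to0$. Apply Lemma 6(iii) with $e_n=\delta$ to the inner integral. This produces the factor $\delta/(h\|\nabla r(z)\|)$, and (12) applies with $u_n\to v$. Since $\int_{-A}^A\chi(s,w)\,ds=\min(|w|,A)$, the limit $V^A$ is the integral defining $V_2$ with both absolute values capped at $A$. It tends to $V_2<\infty$ because $W_z$ is square integrable, uniformly in $z$.

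For normality we use the cumulant method of Janson (1988). The joint cumulant of $I_{x_1},\dots,I_{x_k}$ is bounded. It vanishes unless the graph joining points at distance at most $2h$ is connected. Sum over spanning trees and use Lemma 6. The $k$-th cumulant of $D(B_A)$ is then $O(\delta v_n^{k-1})$, where $v_n=h^{d-1}\min(\delta,h)$.

Since $\sigma^2\asymp\delta v_n$, the normalized cumulant is $O((v_n/\delta)^{k/2-1})$. It tends to $0$ for $k\ge3$, because $v_n/\delta\le h^{d-1}$. $\square$

**Lemma 13.** *We have $V_1>0$ and $V_2>0$.*

*Proof.* *Under A3.* The field $W_z$ has correlation function $\varrho=K*K/\|K\|_2^2\ge0$. By Mehler's formula, the covariance in $V_2$ is a power series in $\varrho(v)$ with nonnegative coefficients. It is positive near $v=0$, so $V_2>0$.

For $V_1$, let $c_k(s)$ be the normalized Hermite coefficients of $\chi(s,W_z(0))$. They satisfy $\sum_k\int c_k^2\le\mathbb E|W_z(0)|$. The integral over $(s,u)$ in $V_1$ equals

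$$\sum_{k\ge1}\int\varrho(u)^k\int c_k(s)\,c_k(s+\kappa\nabla r(z)\cdot u)\,ds\,du .$$

Each function of $u$ here is continuous, compactly supported and positive definite, so each term is nonnegative. For standard normal $N$ and $x>0$, we have $\mathbb E[(N^2-1)\mathbb 1_{N>x}]>0$. Thus $c_2(s)>0$ for $s\neq0$, and the term $k=2$ is positive.

*Under A3′.* By (11) and Proposition 12, $V_1=\lim\widetilde{\operatorname{Var}}\,D_n/(\delta h^d)$. By symmetry we may assume that $\int p_+\,d\mu>0$. For large constants $A$ and $A'$, let $N$ count the observations in

$$E=\{(x,y):x\in\Lambda,\ A\delta\le t-r(x)\le2A\delta,\ y>A'a_n\}.$$

By A3′ and Lemma 6(i), $\widetilde{\operatorname{Var}}\,N=\tilde{\mathbb E}N\asymp n\delta G(a_n)\asymp\delta h^{-d}$.

Choose $k_0>0$ with $v_0=\lambda\{K\ge k_0\}>0$, and add one point $(x,y)\in E$ to the process. This affects $I_{x'}$ only for $x'\in B(x,h)$. Since $h=O(\delta)$, such $x'$ satisfy $A\delta/2\le t-r(x')\le3A\delta$ when $A$ is large.

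By (6), we can fix $A$ so that $\tilde{\mathbb E}D(B(x,h))\le v_0h^d/4$ before the addition. By (5) and (9), we can then fix $A'$ so that $\tilde{\mathbb P}(S(x')+k_0(y-t)>0)\ge1/2$. The addition therefore increases the mean of $D_n$ by at least $v_0h^d/4$.

By Mecke's formula (Last and Penrose, 2017, Theorem 4.1), $\widetilde{\operatorname{Cov}}(D_n,N)$ is the integral of this mean increase against the intensity on $E$. It is thus at least $v_0h^d\,\tilde{\mathbb E}N/4$. The Cauchy–Schwarz inequality gives $\widetilde{\operatorname{Var}}\,D_n\ge ch^{2d}\,\tilde{\mathbb E}N\ge c\,\delta h^d$. $\square$

### 4.3 Proof of Theorem 3

Put $\ell=h$ if $\gamma>0$, and $\ell=a(nh)/m$ if $\gamma=0$. Define

$$y_n=m\ell,\qquad\pi_n=mG(y_n),\qquad\gamma_n'=h^{1-d}\pi_n=nhG(y_n),\qquad\sigma=h^{d-1}\ell\sqrt{\gamma_n'}.$$

Then $\gamma_n'\to\gamma'$, where $\gamma'=\gamma$ if $\gamma>0$ and $\gamma'=1$ if $\gamma=0$.

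If $\gamma=0$, then $G(mh)/G(y_n)\to0$, so $\ell=o(h)$; also $\pi_n\sim h^{d-1}\to0$, so $y_n/a_n\to\infty$. If $\gamma>0$, then $y_n/a_n=h/\delta\to\infty$. In all cases, therefore, $\pi_n\to0$ and $mh^2=O(a_n)=o(y_n)$.

For $0<\eta<1$, let $B^\eta=\{\eta\ell<\omega\le\ell/\eta\}$ and

$$S_0(x)=mf(x)(r(x)-t),\qquad J_x=\sum_i\chi(S_0(x),\zeta_i(x)).$$

Thus $J_x$ counts the observations that would reverse the sign of $S_0(x)$ on their own. Finally, let $\mathcal E_{\gamma'}(x)=\gamma'\mathcal E(x/\sqrt{\gamma'})$, with $\mathcal E_\infty(x)=-x^2/2$, and set

$$g_*=g\ \text{ if }\gamma>0,\qquad g_*(z,s,w)=\frac{|w|}{\|\nabla r(z)\|}K_z\Big(\frac{s}{\|\nabla r(z)\|}\Big)\ \text{ if }\gamma=0.$$

*Sketch of the proof.* The mean of $D_n$ comes from distances of order $\delta$ to $M$, but its fluctuations come from the much larger distances of order $\ell$. There, an error is caused by a single observation, as for high excursions of heavy-tailed fields (Adler, Samorodnitsky and Taylor, 2013). So $I_x$ can be replaced by $J_x$, whose integral has an explicit characteristic function.

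*Proof of Theorem 3.* We first discard the complement of $B^\eta$. Note that $\sigma^2=h^{d-1}\ell^2\pi_n$. For fixed $A>0$ and large $n$, Lemma 8, (7) and (3) give, in both models,

$$\operatorname{Var}D(\{\omega\le A\ell\})\le\frac{Ch^{d-1}}m\int_0^{Ay_n}yG(y)\,dy\le CA^{2-\alpha}\sigma^2.\tag{13}$$

Similarly, $\int_{\ell/\eta}^\infty mG(me)\,de\le C\eta^{\alpha-1}\ell\pi_n$. If $\gamma>0$, then $h^d\ell\pi_n=\sigma^2$, and Lemma 8 gives $\operatorname{Var}D(\{\omega>\ell/\eta\})\le C\eta^{\alpha-1}\sigma^2$. If $\gamma=0$, then $\ell\pi_n\sim\sigma$, and it gives $\mathbb ED(\{\omega>\ell/\eta\})\le C\eta^{\alpha-1}\sigma$. Together with (13) for $A=\eta$, this shows that

$$\lim_{\eta\to0}\limsup_n\sigma^{-1}\mathbb E\big|D(\Lambda\setminus B^\eta)-\mathbb ED(\Lambda\setminus B^\eta)\big|=0.\tag{14}$$

On $B^\eta$, the finite range of dependence and Lemmas 6 and 14 give

$$\widetilde{\operatorname{Var}}\int_{B^\eta}(I_x-J_x)\,dx\le C_\eta\,\ell\cdot h^{d-1}\ell\cdot o(\pi_n)=o(\sigma^2).$$

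Now use Proposition 15, then Lemma 7(iii), whose variance condition follows from the bound in (13) with $A=1/\eta$. Under $\mathbb P$, the variable $(D(B^\eta)-\mathbb ED(B^\eta))/\sigma$ converges to the law with log-characteristic function $\int\mathcal E_{\gamma'}(\theta g^\eta)\,d\Pi$.

It remains to let $\eta\to0$. We have $g\le C\min(|w|,1)$, and $g=0$ unless $|s|\le C(1+|w|)$. So $\int g^2ds\le C\min(w^2,|w|)$, which gives $\int g^2d\Pi<\infty$. This integral is positive because $\int g\,ds=|w|$. If $\gamma=0$, direct integration gives $\Pi\{g_*>x\}=c_*x^{-\alpha}$ for $x>0$, so $\min(g_*^2,g_*)$ is $\Pi$-integrable.

We have $|\mathcal E_{\gamma'}(x)|\le x^2/2$ and $|\mathcal E(x)|\le2|x|$. In every case, dominated convergence therefore gives $\int\mathcal E_{\gamma'}(\theta g^\eta)\,d\Pi\to\int\mathcal E_{\gamma'}(\theta g_*)\,d\Pi$. By (14), this is the log-characteristic function of the limit of $(D_n-\mathbb ED_n)/\sigma$.

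The three statements follow, since $\sigma=h^d\sqrt{\gamma_n}$ if $\gamma>0$ and $\sigma\sim a(nh)/(nh)$ if $\gamma=0$. $\square$

**Lemma 14.** *For fixed $\eta$, we have $\sup_{x\in B^\eta}\tilde{\mathbb E}(I_x-J_x)^2=o(\pi_n)$.*

*Proof.* By compactness, it suffices to consider $x=x_n\in B^\eta$ with $x_n\to z\in M$ and $S_0(x_n)/y_n\to s_0\ne0$. We omit the argument $x$. Fix $0<\epsilon<|s_0|/8$, and call $\zeta_i$ large if $|\zeta_i|>\epsilon y_n$. Let $N$ be the number of large terms, and let $S'$ be the sum of the others.

By (2), $N$ is Poisson with mean $O(\pi_n)$, so $\tilde{\mathbb E}[N^2\mathbb 1_{N\ge2}]=O(\pi_n^2)$. By (2) and (3), the large terms have total absolute mean $O(y_n\pi_n)$, and $\widetilde{\operatorname{Var}}\,S'=O(y_n^2\pi_n)$. With (5), the first bound gives $\tilde{\mathbb E}S'=S_0+o(y_n)$. Hence (8) yields

$$\tilde{\mathbb P}(|S'-S_0|>3\epsilon y_n)=O(\pi_n^2).$$

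Only large terms contribute to $J_x$, so $J_x\le N$. Suppose that $N\le1$ and $|S'-S_0|\le3\epsilon y_n$. Let $\zeta$ be the large term, or $0$ if there is none. If $|S_0+\zeta|>3\epsilon y_n$, which is automatic when $N=0$, then $S$ has the sign of $S_0+\zeta$, and so $I_x=J_x$. Consequently

$$\tilde{\mathbb E}(I_x-J_x)^2\le O(\pi_n^2)+n\,\mathbb P(|\zeta_1/y_n+s_0|<4\epsilon).$$

By A3′ and dominated convergence, for every $w>0$,

$$\pi_n^{-1}\,n\,\mathbb P(\pm\zeta_1>wy_n)\to f(z)p_\pm(z)w^{-\alpha}\int K^\alpha .$$

Thus $\limsup_n\tilde{\mathbb E}(I_x-J_x)^2/\pi_n\le C\epsilon$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$. $\square$

**Proposition 15.** *There are functions $g^\eta\ge0$, increasing to $g_*$ as $\eta\downarrow0$, such that*

$$\log\tilde{\mathbb E}\exp\Big(\frac{i\theta}\sigma\int_{B^\eta}(J_x-\tilde{\mathbb E}J_x)\,dx\Big)\to\int\mathcal E_{\gamma'}(\theta g^\eta)\,d\Pi.$$

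*Proof.* We have $\int_{B^\eta}J_x\,dx=h^{d-1}\ell\sum_ig_n(X_i,Y_i-t)$, where

$$g_n(x,\xi)=\frac h\ell\int\mathbb 1_{B^\eta}(x+hu)\,\chi\big(S_0(x+hu),\xi K(u)\big)\,du.$$

The log-characteristic function is therefore $n\,\mathbb E\,\mathcal E\big(\theta g_n(X,Y-t)/\sqrt{\gamma_n'}\big)$. By Lemma 6(ii), $g_n\le C_\eta$. Also, $g_n(x,\xi)=0$ unless $x\in\{\omega\le C_\eta h\}$ and $|\xi|\ge c_\eta y_n$.

*Limit of $g_n$.* Put $\chi^\eta(s,w)=\chi(s,w)\mathbb 1_{\eta<|s|\le1/\eta}$. Fix $z$ and $w$. Let $x=\psi(z,hs)$ and $\xi_n/(y_nf(z))\to w$. Note that $\chi$ is unchanged when both arguments are divided by $y_nf(z)$.

If $\gamma>0$, then $S_0(x+hu)/(y_nf(z))\to s+\nabla r(z)\cdot u$. The integrand converges outside a null set of pairs $(s,u)$. Hence, for almost every $s$,

$$g_n(x,\xi_n)\to g^\eta(z,s,w):=\int\chi^\eta\big(s+\nabla r(z)\cdot u,\ wK(u)\big)\,du.$$

If $\gamma=0$, use Lemma 6(iii) with $e_n=\ell$ and $A=1/\eta$. For almost every $(s,v)$, the kernel is continuous at $v-s\mathbf n_z/\|\nabla r(z)\|$. Hence, for almost every $s$,

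$$g_n(x,\xi_n)\to g^\eta(z,s,w):=\frac1{\|\nabla r(z)\|}\int_{T_z}\int_{\mathbb R}\chi^\eta\Big(s',\ wK\Big(v-\frac{s\mathbf n_z}{\|\nabla r(z)\|}\Big)\Big)\,ds'\,dv.$$

In both cases $g^\eta\uparrow g_*$. In the second case this uses $\int\chi(s',w)\,ds'=|w|$ and the evenness of $K_z$.

*Integration.* Let $Q_x^\pm(y)=\inf\{v\ge0:\mathbb P(\pm(Y-t)>v\mid X=x)\le y\}$. For bounded $\phi$ with $\phi(0)=0$,

$$\mathbb E[\phi(Y-t)\mid X=x]=G(y_n)\sum_\pm\int_0^\infty\phi\big(\pm Q_x^\pm(G(y_n)y)\big)\,dy.$$

With $x=\psi(z,hs)$, the log-characteristic function thus equals

$$\sum_\pm\int_M\int_{\mathbb R}\int_0^\infty f(x)\,j(z,hs)\,\mathcal E_{\gamma_n'}\Big(\theta g_n\big(x,\pm Q_x^\pm(G(y_n)y)\big)\Big)\,dy\,ds\,\mu(dz).$$

The integrand is bounded. It vanishes for $|s|>C_\eta$. It also vanishes for $y>C_\eta$, because $Q_x^\pm(G(y_n)y)\ge c_\eta y_n$ forces $G(y_n)y\le G(c_\eta y_n/2)$.

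By A3′, $Q^\pm_x(G(y_n)y)/y_n\to(p_\pm(z)/y)^{1/\alpha}$. Dominated convergence therefore applies, with $w=\pm(p_\pm(z)/y)^{1/\alpha}/f(z)$. Away from $w=0$, where $g^\eta$ vanishes, the images of $f(z)\,dy$ under these two maps add up to $\nu_z$. This gives the stated limit. $\square$

### 4.4 Proof of Proposition 4

Lemmas 6 to 8 and formula (5) do not use the tail assumptions. Put $\delta=m^{-1/2}$ and $N(x)=\sum_i\varepsilon_iK((x-X_i)/h)$. Fix $z\in M$ and $s>0$, let $x_\pm=\psi(z,\pm\delta s)$, and work first under $\tilde{\mathbb P}$.

The difference $S(x_\pm)-N(x_\pm)$ has mean $O(\sqrt m)$ and variance $O(m)$. Next, $N(x)$ is the sum of $\varepsilon K(v)$ over a Poisson process of intensity $mf(x-hv)\,dv$ on the unit ball, with independent marks $\varepsilon$. The intensities for $x_\pm$ and $z$ differ by $O(m\delta)$. So $N(x_\pm)$ can be coupled with $N(z)$ with mean absolute difference $O(\sqrt m)$.

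By Fatou's lemma, for $\theta\ne0$,

$$m\int f(z-hv)\,\mathbb E\big[1-\cos(\theta\varepsilon K(v)/\sqrt m)\big]\,dv\to\infty.$$

The characteristic function of $N(z)/\sqrt m$ thus tends to $0$ off the origin. This implies that $|N(z)|/\sqrt m\to\infty$ in probability. Therefore

$$\tilde{\mathbb P}(I_{x_+}=1)+\tilde{\mathbb P}(I_{x_-}=1)=\tilde{\mathbb P}(N(z)<0)+\tilde{\mathbb P}(N(z)>0)+o(1)\to1.$$

By Lemmas 7(ii) and 6(i), the mean of $D(\{\omega\le A\delta\})/\delta$ under $\mathbb P$ tends to $A\mu(M)$. Its variance tends to $0$ by Lemma 8 with $\varphi=1$. Since $A$ is arbitrary, the result follows. $\square$

### 4.5 Proof of Theorem 5

*Proof of Theorem 5.* Pass to a subsequence along which $\delta/\rho\to b_1$ and $h^2/\rho\to b_2$. Since $P_n$ is non-increasing, Proposition 16 gives $(t_n-t)/\rho\to b_2\tau_0$ in probability. This is the first claim.

For $\tau'<b_2\tau_0<\tau''$, with probability tending to one,

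$$\mathcal L_n(t+\rho\tau'')\subset\mathcal L_n(t_n)\subset\mathcal L_n(t+\rho\tau').$$

These inclusions bound each of $\lambda(\mathcal L_n(t_n)\setminus\mathcal L(t))$ and $\lambda(\mathcal L(t)\setminus\mathcal L_n(t_n))$ from both sides by quantities covered by Proposition 11. The limits there are continuous in $\tau$. Letting $\tau',\tau''\to b_2\tau_0$ gives the second claim. $\square$

**Proposition 16.** *If $\delta/\rho\to b_1$ and $h^2/\rho\to b_2$, then for every $\tau$,*

$$\frac{P_n(t+\rho\tau)-p}\rho\xrightarrow{\mathbb P}(b_2\tau_0-\tau)\int_Mf\,d\mu.$$

*Proof.* Let $H_n=\mathbb 1_{\mathcal L_n(t+\rho\tau)}-\mathbb 1_{\mathcal L(t)}$, so that $|H_n(x)|=I_x^\tau$. Then

$$P_n(t+\rho\tau)-p=\int_\Lambda fH_n+\int_\Lambda(f_n-f)H_n+\int_{\mathcal L(t)}(f_n-f).$$

By Proposition 11, the first term is $\rho\int_Mf\,(b_2\beta-\tau)\,d\mu+o_{\mathbb P}(\rho)$.

For the second term, choose $k\ge2$ with $\alpha_1(1-1/k)>1$. Since $m\to\infty$, Rosenthal's inequality gives $\sup_\Lambda\mathbb E|f_n-f|^k\to0$. By Hölder's inequality, (6) and Lemma 7(i), the $L^1$ norm of this term is at most

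$$o(1)\int_\Lambda(1+\omega/\rho)^{-\alpha_1(1-1/k)}\,dx=o(\rho).$$

The third term has variance at most $1/n=o(\rho^2)$. Its mean is $\int K(v)(\Phi(-hv)-\Phi(0))\,dv$, where $\Phi(y)=\int_{\mathcal L(t)}f(x+y)\,dx$. The divergence theorem gives $\nabla\Phi(y)=-\int_Mf(z+y)\nabla r(z)\,\mu(dz)$. So $\Phi$ is $C^2$ near $0$, and the mean equals

$$-\tfrac12h^2\int_M\nabla r^\top\Sigma\nabla f\,d\mu+o(h^2).$$

Since $f\beta-\frac12\nabla r^\top\Sigma\nabla f=\frac12\operatorname{div}(f\Sigma\nabla r)$, the three terms add up to the stated limit. $\square$
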